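# Optimal-Order Iterative Methods for Roots of Known and Unknown Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fourth-order methods of Singh and Jaiswal use three evaluations and require a simple root. We remove this requirement and allow any number $n\ge3$ of evaluations. For deterministic iterations without memory in one real variable, we determine the highest local order in three situations. At a root of any fixed integer multiplicity it is $2^{n-1}$, whichever derivatives are evaluated. At multiple roots, one function value and $n-1$ first derivatives suffice to attain it. If a method is unchanged when $f$ is multiplied by a constant, as weight function methods are, and must work for every multiplicity, the highest order is $3\cdot2^{n-3}$. One explicit method attains this order and keeps order $2^{n-1}$ at simple roots. If the multiplicity is an unknown positive real number and the information is Hermitian, the highest orders are $2,4,7,12,21,\dots$. Some of the methods attain these orders up to a stated logarithmic factor.

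## 1. Introduction

Newton's method converges quadratically to a simple root of
$$f(x)=0,\tag{1}$$
but only linearly to a multiple root. Most multipoint methods share this weakness. Singh and Jaiswal [1, Theorem 5] proved that a weight function family of Jarratt type [2], using one value of $f$ and two values of $f'$, has order four at simple roots. Brent [3] reached order $2n-2$ at simple roots with one value of $f$ and $n-1$ values of $f'$.

Kung and Traub [4] constructed methods of order $2^{n-1}$ with $n$ evaluations and conjectured that this is best possible. Woźniakowski [5] proved the bound for Hermitian information, and Colbrook [6] recently proved it in general; see also [7]. These theorems concern simple roots. They do not bound the order of a method designed for a multiplicity $m\ge2$.

For known $m$, a classical device is to apply a simple-root method to $f^{1/m}$ [8]. With one function value and otherwise only first derivatives, order four was obtained in [9, 10] and order eight in [11]. Methods involving even roots of ratios can lose their order through an undetermined sign [12]. For unknown $m$, the usual approach goes back to Schröder [13] and works with $f/f'$. It pays two evaluations for each doubling of the order.

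We prove the following for every $n\ge3$.

1. The highest order at multiplicity $m$ is $2^{n-1}$ for every $m$. For $m\ge2$ it is attained with one value of $f$ and $n-1$ values of $f'$ (Theorems 5 and 9).
2. The highest order that a scale-invariant method can have at all multiplicities is $3\cdot2^{n-3}$. It is compatible with order $2^{n-1}$ at simple roots (Theorems 6 and 10).
3. For unknown real multiplicity and Hermitian information, the highest order is the number $p_n$ in (13), which grows like $1.7549^n$ (Theorems 11 and 13).

The upper bounds in 1 and 2 allow derivatives of any order at any points. They build on Colbrook's idea of keeping the root away from the zeros of Wronskians, and on the diagonal construction of [6, 14]. Functions with an $m$-fold root do not form a linear space, so we move the root along a differential equation, which we obtain from the classical Darboux–Crum factorization [15].

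Section 2 treats integer multiplicities and Section 3 real multiplicities. Section 4 compares the orders.

## 2. Methods and Convergence Analysis

Let $I=(0,1)$ and $n\ge3$. The class $\mathcal C_m$ consists of the functions
$$f(z)=(z-\alpha)^mg(z),\qquad \alpha\in I,\quad g\text{ real analytic on }I,\quad g(\alpha)\ne0.$$

**Definition 1.** A *query* is a functional $Lf=f^{(j)}(y)$ with $y\in I$ and $j\ge0$. An *$n$-evaluation method* starts from $x\in I$, makes $n$ queries, and returns a number $\varphi(x;f)$. Each query and the output are determined by $x$ and the earlier answers. No regularity of these rules is assumed.

**Definition 2.** The *order* of a method on a class is the supremum of the numbers $q$ such that $\varphi(x;f)-\alpha=O(|x-\alpha|^q)$ as $x\to\alpha$, $x\neq\alpha$, for every $f$ in the class. Constants may depend on $f$.

**Definition 3.** A method is *scale invariant* if multiplying all answers by the same nonzero constant changes neither the queries nor the output.

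Every method built from $f(x)/f'(x)$ and weight functions of ratios of values is scale invariant. This includes all the scalar methods of [1].

We write
$$h=|x-\alpha|,\qquad \ell=\log\frac1h,\qquad u=\frac{f(x)}{f'(x)},\qquad \eta=|u|\log\frac1{|u|}.$$
Since $u=(x-\alpha)/m+O(h^2)$, we have $\eta\asymp h\ell$. The letters $c,C$ denote positive constants independent of $h$. If a formula in one of our methods is undefined or leads outside $I$, the method returns $x$. The proofs show that this does not happen for small $h$.

### 2.1. Methods of Order $2^{n-1}$

Fix $j\in\{0,1\}$ with $\nu=m-j\ge1$, and define
$$T(P)=\frac{P'(1)}m\quad(j=0),\qquad T(P)=\int_0^1w^{m-1}P'(w)\,dw\quad(j=1).$$
Given distinct nodes $y_0=x,y_1,\dots,y_{k-1}$, put $w_i=\big(f^{(j)}(y_i)/f^{(j)}(x)\big)^{1/\nu}$. Here the root is real, and it is positive when $\nu$ is even. Let $Q$ be the polynomial of degree less than $k$ with $Q(w_i)=y_i$, and let $\omega(w)=\prod_{i<k}(w-w_i)$. Set
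$$z_k=Q(0)+\omega(0)\,\frac{u-T(Q)}{T(\omega)}.\tag{2}$$
In particular, $z_1=x-mu$.

**Lemma 4.** *Let $f\in\mathcal C_m$, $|y_i-\alpha|\le h$ and $|T(\omega)|\ge c$. If $\nu$ is even, suppose also that the nodes lie on the same side of $\alpha$ as $x$. Then, for small $h$,*
$$|z_k-\alpha|\le Ch\prod_{i<k}|y_i-\alpha|.\tag{3}$$

*Proof.* Write $f^{(j)}(z)=(z-\alpha)^\nu G(z)$ and $\Phi(z)=(z-\alpha)\big(G(z)/G(\alpha)\big)^{1/\nu}$. Then $\Phi$ is analytic near $\alpha$, $\Phi'(\alpha)=1$, and $w_i=\Phi(y_i)/\Phi(x)$. The function $X(w)=\Phi^{-1}(w\Phi(x))$ satisfies
$$X(0)=\alpha,\qquad X(w_i)=y_i,\qquad X^{(l)}=O(h^l)\ \text{ on }[-2,2]\quad(l\ge1).$$
Moreover $f^{(j)}(X(w))=w^\nu f^{(j)}(x)$. Differentiating this identity when $j=0$, or integrating it against $X'(w)\,dw$ when $j=1$, gives $T(X)=u$.

Now $X-Q=\omega R$, where $R(w)=X[w_0,\dots,w_{k-1},w]$ is a divided difference, and $R'=O(h^{k+1})$ on $[0,1]$. Hence
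$$u-T(Q)=T(\omega R)=R(0)T(\omega)+O(h^{k+1}).$$
Since $\alpha=Q(0)+\omega(0)R(0)$, we get $z_k-\alpha=\omega(0)\,O(h^{k+1})$. The bound $|w_i|\le C|y_i-\alpha|/h$ gives (3). □

The method $M(m,j)$ evaluates $f(x)$ and $f'(x)$. For $k=1,\dots,n-2$ it then evaluates $f^{(j)}$ at
$$y_k=\begin{cases}z_k,&\nu\text{ odd},\\ z_k+\operatorname{sgn}(u)\,\eta^{r_k},&\nu\text{ even},\end{cases}\tag{4}$$
where $r_k=2^k$, and it returns $z_{n-1}$. If $f^{(j)}(y_k)=0$, it returns $y_k$ at once. The shift in (4) fixes the sign of the even root.

**Theorem 5.** *Let $j\in\{0,1\}$ and $m>j$. On $\mathcal C_m$, the $n$-evaluation method $M(m,j)$ has error $O(h^{2^{n-1}})$ if $m-j$ is odd, and $O((h\ell)^{2^{n-1}})$ if $m-j$ is even. Furthermore, a single $n$-evaluation method, which is not given $m$ and is not scale invariant, has error $O(h^{2^{n-1}})$ on every $\mathcal C_m$.*

*Proof.* We use induction on $k$. For $k=1$ we have $T(\omega)=1/m$. For $k\ge2$ the induction hypothesis gives $w_1,\dots,w_{k-1}\to0$. Thus $T(\omega)$ tends to
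$$\frac1m\quad(j=0),\qquad \frac{m-1}{(m+k-1)(m+k-2)}\quad(j=1),$$
and neither limit is zero.

If $\nu$ is odd, (3) gives $z_k-\alpha=O(h^{2^k})$. It also gives $|z_k-\alpha|=o(|y_i-\alpha|)$ for $i<k$, so the nodes remain distinct unless the root has been found exactly.

If $\nu$ is even, (3) gives $z_k-\alpha=O(h^2\eta^{2^k-2})=o(\eta^{2^k})$. Hence $y_k-\alpha\sim\operatorname{sgn}(u)\eta^{2^k}$. The new node is distinct from the others and lies on the correct side of $\alpha$.

Finally, $\log|f(x)|/\log|u|\to m$, a classical estimate of the multiplicity [8]. Round this quotient to the nearest integer, and use $j=0$ for odd $m$ and $j=1$ for even $m$. □

*Particular Cases.* Let $n=3$, $y=y_1$ and $w=w_1$, with $\nu$ odd.

*Method 1.* For $j=0$ we obtain $z_2=y-mu\,w/(1-w)^2$. When $m=1$, this is the fourth-order method of [4].

*Method 2.* For $j=1$ we obtain
$$z_2=y-\frac{m(m-1)\,u\,w}{(1-w)\big(m-1-(m+1)w\big)},$$
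which is of the type studied in [10].

### 2.2. Scale-Invariant Methods of Order $3\cdot2^{n-3}$

The method $S$ evaluates $f(x)$, $f'(x)$ and $f(y_1)$, where $y_1=x-u$. It takes for $m$ the positive integer for which $(1-1/m)^m$ is nearest to $f(y_1)/f(x)$. If $m=1$, it continues as $M(1,0)$. Otherwise it uses (2) and (4) for $k\ge2$, with $j=0$ and $r_k=3\cdot2^{k-2}$, and returns $z_{n-1}$.

**Theorem 6.** *The $n$-evaluation method $S$ is scale invariant and is not given the multiplicity. Its error on $\mathcal C_m$ is*
$$O(h^{2^{n-1}})\ \ (m=1),\qquad O(h^{3\cdot2^{n-3}})\ \ (m\ge3\text{ odd}),\qquad O\big((h\ell)^{3\cdot2^{n-3}}\big)\ \ (m\text{ even}).$$

*Proof.* Only ratios of answers are used, so $S$ is scale invariant. We have $y_1-\alpha=(1-1/m)(x-\alpha)+O(h^2)$, and therefore $f(y_1)/f(x)\to(1-1/m)^m$. These limits increase strictly with $m$, so $m$ is identified correctly for small $h$. The case $m=1$ is contained in Theorem 5.

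Let $m\ge2$. Then $y_1$ lies between $\alpha$ and $x$, and $w_1\to1-1/m$. Inductively $w_i\to0$ for $i\ge2$, so $T(\omega)\to1/m^2$. By (3),
$$|z_k-\alpha|\le Ch^3\prod_{2\le i<k}|y_i-\alpha|.$$
Since $r_k=3+r_2+\dots+r_{k-1}$, the induction in the proof of Theorem 5 applies. □

*Particular Cases.*

*Method 3.* For $n=3$ and $w=(f(y_1)/f(x))^{1/m}$, the method $S$ is
$$z_2=x-\frac{1-mw+mw^2}{(1-w)^2}\,u.$$

*Method 4.* Orders four and three can also be combined inside the family of [1],
$$y=x-\tfrac23u,\qquad \varphi=x-H(t)\,u,\qquad t=f'(y)/f'(x).$$
The numbers $t_m=(1-\frac2{3m})^{m-1}$ decrease strictly from $1$ to $e^{-2/3}$. So there is a smooth function $H$ on $(e^{-2/3},\infty)$ with
$$H(t_m)=m,\qquad H'(t_m)=-\frac{3m^2(3m-2)}{4(2m-1)\,t_m}\quad(m\ge1),\qquad H''(1)=\frac94.$$
With $d=x-\alpha$ and $\kappa=g'(\alpha)/g(\alpha)$, Taylor expansion gives
$$u=\frac dm-\frac{\kappa d^2}{m^2}+O(d^3),\qquad t=t_m\Big(1-\frac{4(2m-1)\kappa d}{3m^2(3m-2)}\Big)+O(d^2).$$
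Thus $H(t)=m+\kappa d+O(d^2)$, and the error is $O(h^3)$ for every $m$. For $m=1$ it is $O(h^4)$, by [1, Theorem 5] with the weights $A=H$ and $B=1$.

### 2.3. Optimality of the Orders

The first lemma reduces an upper bound to a construction at one scale. We use it here for $f=(z-\alpha)^\mu g$ with $\mu=m$ fixed, and in Section 3 for $f=|z-\alpha|^\mu e^g$. From now on, in the proofs of upper bounds, $h$ is a small parameter comparable with the initial error.

**Lemma 7.** *Let $I_0\subset I$ be an open interval and let $p\ge1$. Consider any $f$ with polynomial $g$ and root $\alpha\in I_0$, any finite set of "old" queries at points other than $\alpha$, and any $\delta\in(0,1)$. Suppose that there always exist $x\in I$ and a function $\tilde f$ of the same form, with polynomial $\tilde g$, such that:*

1. *$|\tilde\alpha-\alpha|+|\tilde\mu-\mu|+\max_{|z|\le1/\delta}|\tilde g-g|<\delta$, and $\tilde f$ and $f$ give the same answers to the old queries;*
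2. *no old query, and no query of the run from $x$ on $\tilde f$, is located at $\tilde\alpha$;*
3. *$0<|x-\tilde\alpha|<\delta$ and $|\varphi(x;\tilde f)-\tilde\alpha|>|x-\tilde\alpha|^{p+\delta}$.*

*Then the order of the method is at most $p$.*

*Proof.* Start with $g=1$ and apply the hypothesis repeatedly, with parameters $\delta_s$ and starting points $x_s$. At each stage declare all queries of the earlier runs to be old.

Once a run is fixed, conditions 2 and 3 are open conditions on the root. Choose the later $\delta_s$ so small that the root stays in a compact subinterval of $I_0$ on which these conditions hold. Require also that $\sum\delta_s$ be less than $1/2$ and less than the initial $\mu$.

The parameters converge, the limit $g$ is entire, and the limit $f$ belongs to the class. All recorded answers pass to the limit, so each run is unchanged. Hence $x_s\to\alpha$, $x_s\ne\alpha$, and $|\varphi(x_s;f)-\alpha|>|x_s-\alpha|^{p+\delta_s}$. □

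Let $\Omega$ be a real polynomial which vanishes at the old points to such high order that the old queries annihilate all its multiples. For queries $L_1,L_2,\dots$ and an integer $K\ge0$, define
$$v_0(a,z)=\Omega(z)(z-a)^K,\qquad \lambda_i(a)=L_iv_{i-1}(a,\cdot),\qquad v_i=(\partial_a-b_i)v_{i-1}.\tag{5}$$
Here $b_i=\lambda_i'/\lambda_i$, with $b_i=0$ if $\lambda_i\equiv0$. By induction,
$$L_lv_i(a,\cdot)=0\qquad(l\le i).\tag{6}$$
Each $\lambda_i$ is a rational function whose degree is bounded in terms of $i$ and $K$.

Let $Z_i$ consist of the point at which $L_i$ is located, together with the complex zeros and poles of those $\lambda_i\not\equiv0$ that arise for $m+i-1\le K\le m+n-1$. The set $Z_i$ is determined by $\Omega,L_1,\dots,L_i$. Its size is bounded in terms of $m$ and $n$.

**Lemma 8.** *Let $0\le k\le n$, $1\ge\varepsilon_0\ge\dots\ge\varepsilon_{k-1}>0$ and $\Pi=\varepsilon_0\cdots\varepsilon_{k-1}$. Let $J\subset I$ be an interval of length at most $\Pi$ on which*
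$$|\Omega(a)|\ge c,\qquad \operatorname{dist}(a,Z_i)\ge c\,\varepsilon_{i-1}\quad(1\le i\le k).$$
*Let $a^*\in J$ and let $g$ be a polynomial. Then there are polynomials $g_a$, continuous in $a\in J$ and of bounded degree, with*
$$g_{a^*}=g,\qquad \|g_a-g\|\le C|a-a^*|/\Pi,$$
*such that all the functions $f_a=(z-a)^mg_a$ give the same answers to the old queries and to $L_1,\dots,L_k$. Here $\|\cdot\|$ is the coefficient norm. The bounds depend only on $m,n,c$ and on bounds for the degrees and coefficients of $g$ and $\Omega$.*

*Proof.* Take $K=m+k-1$. The function $b_i$ is a sum of boundedly many terms $\pm1/(a-\zeta)$ with $\zeta\in Z_i$. Hence $b_i^{(l)}=O(\varepsilon_{i-1}^{-1-l})$ on $J$.

Expand the monic operator $(\partial_a-b_k)\cdots(\partial_a-b_1)$. Its $i$th factor contributes a free derivative, or $b_i$, or one more derivative of some $b_l$ with $l<i$. In each case the coefficient grows by a factor of at most $C/\varepsilon_{i-1}$. All coefficients are therefore $O(1/\Pi)$.

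Since $\partial_a^k(z-a)^K$ is a nonzero constant times $(z-a)^{m-1}$, it follows that $v_k(a,z)$ is a nonzero multiple of $(z-a)^{m-1}V_a(z)$, where $V_a$ is a polynomial with
$$V_a(a)=1,\qquad \deg V_a\le\deg\Omega+n,\qquad \|V_a\|\le C/\Pi.$$
Define $g_a$ by the linear differential equation
$$\partial_ag_a(z)=m\,\frac{g_a(z)-g_a(a)V_a(z)}{z-a},\qquad g_{a^*}=g.\tag{7}$$
It acts on the polynomials of degree at most $\max(\deg g,\deg\Omega+n)$, with norm $O(1/\Pi)$. Gronwall's inequality gives the estimate for $g_a-g$. Finally,
$$\partial_af_a=-m\,g_a(a)(z-a)^{m-1}V_a(z).$$
This is a multiple of $v_k$, so it is annihilated by the old queries and, by (6), by $L_1,\dots,L_k$. □

**Theorem 9.** *For every $m\ge1$, every $n$-evaluation method has order at most $2^{n-1}$ on $\mathcal C_m$.*

The case $m=1$ is Colbrook's theorem [6].

*Proof.* We verify the hypothesis of Lemma 7. Choose $\Omega$ with $\Omega(\alpha)\ne0$ and fix any $x$ sufficiently close to $\alpha$. Lemma 8 with $k=0$ gives functions $f_a$ with root $a$ near $x$ and with the old answers. Their parameters differ from those of $f$ by less than $\delta/2$ in the sense of Lemma 7. Let $g_x$ be the polynomial belonging to $a=x$.

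Fix a small $\gamma>0$ and put
$$\varepsilon_0=h,\qquad \varepsilon_k=h^\gamma\varepsilon_0\cdots\varepsilon_{k-1}.\tag{8}$$
We establish the following statement as $h\to0$.

$(A_k)$ *There are an interval $J_k\subset[x-Ch,x-ch]$ of length $\varepsilon_k$ and functions $f_a=(z-a)^mg_a$, $a\in J_k$, with $g_a=g_x+o(1)$ of bounded degree. They all give the old answers, and they all give the same answers to the first $k$ queries of the run from $x$. Moreover, $\operatorname{dist}(J_k,Z_i)\ge c\,\varepsilon_{i-1}$ for $i\le k$.*

For $k=0$ take $J_0=[x-2h,x-h]$. Suppose that $(A_k)$ holds. The query $L_{k+1}$ is then the same for all $a\in J_k$. Since $Z_{k+1}$ has bounded size, some $a^*\in J_k$ has distance at least $c\,\varepsilon_k$ from $Z_{k+1}$ and from the ends of $J_k$. Let $J_{k+1}$ be the interval of length $\varepsilon_{k+1}=o(\varepsilon_k)$ centred at $a^*$. Apply Lemma 8 on $J_{k+1}$, starting from $f_{a^*}$. By (8), the polynomial changes by $O(h^\gamma)$. This proves $(A_{k+1})$.

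All functions in $(A_n)$ produce the same output. For one endpoint of $J_n$, the error is therefore at least
$$\varepsilon_n/2=h^{2^{n-1}(1+\gamma)}/2.$$
The initial error is comparable with $h$, and no query is located at the root. Taking first $\gamma$ and then $h$ small gives all the conditions of Lemma 7. □

**Theorem 10.** *For every scale-invariant $n$-evaluation method there is an integer $M$ such that its order on $\mathcal C_m$ is at most $3\cdot2^{n-3}$ for all $m\ge M$.*

*Proof.* We attach to each $x\in I$ an integer $M(x)$, depending only on $x$ and the method. It will have the property that, for $m\ge M(x)$, the preceding construction from $x$ works with the exponent $3\cdot2^{n-3}$, whatever the function and the old queries. By Baire's theorem, some set $\{x:M(x)\le M\}$ is dense in an open interval $I_0$. Lemma 7 on $I_0$ then proves the theorem.

The first query depends only on $x$. By scale invariance, the second query is the same after every nonzero first answer. Call $x$ *regular* if these two queries are both located at $x$ and have different orders $j_1<j_2$, in either sequence.

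*Step 1: irregular points.* Let $M(x)$ exceed the order of the first query. If that query is located at $x$, its answer is nonzero for all functions in the construction when $h$ is small. Thus one of the first two queries is known in advance and is either a repetition or located at a point other than $x$. In the latter event, add it to the old queries after the root has been moved to $x$. Only $n-1$ induction steps are needed, which gives the exponent $2^{n-2}<3\cdot2^{n-3}$.

*Step 2: the third query at a regular point.* If the first two answers are nonzero, the third query depends only on their ratio. Let it be $f^{(j)}(y)$ when
$$f^{(j_1)}(x)/f^{(j_2)}(x)=h^{j_2-j_1}.\tag{9}$$
Choose a sequence $h\to0$ along which $j$ is constant or tends to infinity, $y\to y^*$, and $(y-x)/h\to\theta\in[-\infty,\infty]$. We may also assume that $y=x$ either always or never. These choices do not involve $m$, $f$ or $\Omega$.

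Let $m>j_2$, and also $m>j+2$ if $j$ is constant. Put
$$\tau_m=\big((m-j_1)(m-j_1-1)\cdots(m-j_2+1)\big)^{1/(j_2-j_1)}.$$
Consider the family given by Lemma 8 with $k=0$. For $a=x-\tau h$, the ratio in (9) equals $(\tau h/\tau_m)^{j_2-j_1}(1+O(h))$. By continuity, (9) holds exactly for some root
$$a^*=x-(\tau_m+o(1))h.$$
We claim that, for all $m$ beyond a bound $M(x)$,
$$\operatorname{dist}(a^*,Z_i)\ge ch\qquad(i=1,2,3).\tag{10}$$

*Step 3: proof of (10).* For large $m$ we have $\tau_m+\theta\ne0$, so the three query points have distance at least $ch$ from $a^*$.

Let $\phi_i(a)=L_iv_0(a,\cdot)$, and let $W_i$ be the Wronskian of $\phi_1,\dots,\phi_i$, with $W_0=1$. The monic operator in (5) annihilates $\phi_1,\dots,\phi_i$. Consequently $\lambda_i=W_i/W_{i-1}$ whenever $W_{i-1}\not\equiv0$.

Regard $\phi_i$ as a polynomial in $\tau$, where $a=x-\tau h$. It suffices to show that each $W_i$ which is not identically zero converges, after normalization, to a polynomial that does not vanish at $\tau_m$. Since $\Omega(x)\ne0$, the normalized $\phi_1,\phi_2$ converge to $\tau^{K-j_1},\tau^{K-j_2}$, in some sequence. This settles $i=1,2$. For $i=3$ we have $K=m+l$ with $2\le l\le n-1$, and there are four cases.

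(a) Suppose that $j\to\infty$, or that $L_3$ repeats an earlier query. Then $\lambda_3\equiv0$ for small $h$. If $j$ is constant and $y^*\ne x$, we obtain the same conclusion by multiplying $\Omega$ by $(z-y)^{j+1}$. The new $\Omega$ converges to a polynomial which is nonzero at $x$, so all estimates remain uniform.

In the remaining cases $j$ is constant, $y\to x$, and $L_3$ is not a repetition.

(b) If $\theta=\pm\infty$, then $\phi_3/(y-x)^{K-j}$ converges to a nonzero constant. The Wronskian of three distinct monomials does not vanish for $\tau>0$.

(c) If $\theta=0$, let $j'$ be the least integer with $j'\ge j$ and $j'\notin\{j_1,j_2\}$. Subtract from $L_3$ its Taylor terms at $x$ involving the derivatives of orders $j,\dots,j'-1$. These terms are multiples of $L_1$ and $L_2$, so $W_3$ is unchanged. By the integral form of the remainder, the normalized third polynomial converges to $\tau^{K-j'}$. We again have three distinct monomials.

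(d) If $\theta$ is finite and nonzero, the normalized $\phi_3$ converges to $s^A$, where $s=\tau+\theta$ and $A=K-j$. Put $d_i=j_i-j$. Up to a nonzero constant and a power of $\tau$, the limiting Wronskian is
$$(\tau\partial_\tau-K+j_1)(\tau\partial_\tau-K+j_2)\,s^A=s^{A-2}\Big[A(A-1)\theta^2+A(1-d_1-d_2)\theta s+d_1d_2s^2\Big].\tag{11}$$
Substitute $K=m+l$ and $\tau=\tau_m$. The bracket becomes an algebraic function of the real variable $m$, analytic for $m>j_2-1$. As $m\downarrow j_2-1$ we have $\tau_m\to0$, and the bracket tends to
$$\theta^2(l-1+j_2-j_1)(l-1)\ne0.$$
It therefore has only finitely many zeros. Choose $M(x)$ beyond all of them, for every $l$. This proves (10).

*Step 4: conclusion.* Put $\varepsilon_0=\varepsilon_1=\varepsilon_2=h$, and define $\varepsilon_k$ by (8) for $k\ge3$. By (10), Lemma 8 applies on the interval of length $\varepsilon_3$ centred at $a^*$, and it gives $(A_3)$. The induction of Theorem 9 now leads to $(A_n)$, with
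$$\varepsilon_n=h^{2^{n-3}(3+\gamma)}.\tag{12}$$
Since $\gamma$ is arbitrary, this is the required exponent. □

*Remark.* For $n=3$, Theorem 10 shows that no choice of weight functions or parameters in [1] gives order four at all multiplicities. The order three of Method 4 is best possible in this sense.

## 3. Further Extension to Noninteger Multiplicity

Let $\mathcal R$ be the class of functions
$$f(z)=\pm|z-\alpha|^\mu e^{g(z)},\qquad \alpha\in I,\quad \mu>0,\quad g\text{ real analytic on }I,$$
where the sign may change at $\alpha$. The real number $\mu$ is unknown and cannot be recovered by rounding. Answers to queries at $\alpha$ itself play no role below.

A method is *Hermitian* if it asks for $f^{(j)}(y)$ only after asking for $f(y),\dots,f^{(j-1)}(y)$. Define
$$p_0=1,\qquad p_k=p_{k-1}+\sum_{0\le i\le k-3}p_i.\tag{13}$$
Thus $p_0=p_1=p_2=1$ and $p_k=2p_{k-1}-p_{k-2}+p_{k-3}$ for $k\ge3$.

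For nodes $\xi_1,\xi_2,\dots$, repetitions allowed, let $D_l(a)$ be the divided difference of $z\mapsto\log|z-a|$ at $\xi_1,\dots,\xi_l$. The divided differences of $1/(z-a)$ give
$$D_l'(a)=\frac{(-1)^l}{\prod_{i\le l}(\xi_i-a)}.\tag{14}$$
We put $q_l=D_l/D_l'$.

The following method is described for $u>0$. For $u<0$ it is reflected. Take $y_0=y_1=x$ and $y_2=x+u$, which accounts for $f(x)$, $f'(x)$ and $f(y_2)$. Solve
$$(1+1/\hat\mu)^{\hat\mu}=f(y_2)/f(x),$$
and put $z_3=x-\hat\mu u$. For $3\le k<n$, evaluate $f$ at $y_k=z_k+\eta^{p_k}$. For $4\le k\le n$, the point $z_k$ is the solution $a<\min_{i<k}y_i$ of
$$\frac{D_k(a)}{D_{k-1}(a)}=\frac{B_k}{B_{k-1}}.\tag{15}$$
Here $D_l$ and $B_l$ are the divided differences of $\log|z-a|$ and $\log|f|$ at $y_0,\dots,y_{l-1}$. Solving (15) needs no further evaluation of $f$. The output is $z_n$.

**Theorem 11.** *This $n$-evaluation method is Hermitian and scale invariant, and its error on $\mathcal R$ is $O((h\ell)^{p_n})$.*

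*Proof.* The first two properties are clear. Let $x>\alpha$. Then $u=h/\mu+O(h^2)$ and $f(y_2)/f(x)=(1+1/\mu)^\mu+O(h)$. The function $(1+1/\mu)^\mu$ has positive derivative. Hence $\hat\mu=\mu+O(h)$ and $z_3-\alpha=O(h^2)=o(\eta^{p_3})$.

Let $k\ge4$ and put $t_i=y_i-\alpha$. We have $t_0,t_1,t_2\asymp h$, and inductively $t_i\sim\eta^{p_i}$ for $3\le i<k$. For $l\ge2$ and $a$ to the left of the nodes, integration of (14) from $-\infty$ gives
$$q_l(a)=\int_0^\infty\prod_{i<l}\frac{y_i-a}{y_i-a+s}\,ds.$$
Thus $0<q_k<q_{k-1}$. The function $F=\log|D_k/D_{k-1}|$ has derivative $1/q_k-1/q_{k-1}>0$, so (15) has at most one solution.

For $|a-\alpha|\le t_{k-1}/2$, the integral gives
$$c\,t_{k-1}\le q_k\le C\ell\,t_{k-1},\qquad q_{k-1}\ge c\,t_{k-2}.$$
Since $\ell\,t_{k-1}=o(t_{k-2})$, we get $F'\ge c/(\ell\,t_{k-1})$ on this interval. By (14), both $1/|D_k(\alpha)|$ and $1/|D_{k-1}(\alpha)|$ are $O(t_0\cdots t_{k-3})$.

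Now $B_l=\mu D_l(\alpha)+O(1)$. The two sides of (15) therefore have the same sign, and
$$\log|B_k/B_{k-1}|=F(\alpha)+O(t_0\cdots t_{k-3}).$$
By the intermediate value theorem, (15) has a solution in the interval, with
$$|z_k-\alpha|\le C\ell\,t_{k-1}\,t_0\cdots t_{k-3}=O(\eta^{p_k}/\ell).$$
The last step uses $t_0t_1=h^2\asymp\eta^2/\ell^2$. Hence $t_k\sim\eta^{p_k}$, and the induction continues. □

**Lemma 12.** *Let $l\ge2$ and let $t_1,\dots,t_l$ be real numbers with $0<|t_1|\le\dots\le|t_l|\le1$. The divided difference of $t\log|t|$ at these points has absolute value at most*
$$C_l\,\frac{1+\log(1/|t_1|)}{|t_3\cdots t_l|}.$$

*Proof.* If every node is within $|t_l|/2$ of $t_l$, apply the mean value theorem for divided differences. Otherwise $|t_l-t_i|\ge|t_l|/2$ for some $i$, and we use the recursion that omits $t_i$ and $t_l$ in turn. For $l=2$ this gives the bound directly.

For $l\ge3$ apply induction. In either shorter list, the product of all but the two smallest moduli is at least $|t_3\cdots t_{l-1}|$. Division by $t_l-t_i$ supplies the last factor. □

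**Theorem 13.** *Every Hermitian $n$-evaluation method has order at most $p_n$ on $\mathcal R$.*

*Proof.* We apply Lemma 7 to the functions $|z-a|^\mu e^g$. Let $\xi_1,\dots,\xi_N$ be the old points, repeated often enough for their Hermite data to contain the old answers. Append the points of the new queries as $\xi_{N+1+i}=y_i$, $i\ge0$. Since the method is Hermitian, its first $k$ answers are determined by the Hermite data of $\log f$ at $\xi_1,\dots,\xi_r$, where $r=N+k$.

Given parameters $(a^*,\mu^*,g^*)$ and a new pair $(a,\mu)$, we preserve these data by adding to $g^*$ the Hermite interpolant of $\mu^*\log|z-a^*|-\mu\log|z-a|$. Its Newton coefficients are
$$\mu^*D_l(a^*)-\mu D_l(a),\qquad l\le r.\tag{16}$$
The nodes lie in $I$, so it suffices to make these numbers and $\mu-\mu^*$ small.

Take $x=\alpha+2h$ and
$$\varepsilon_0=h,\qquad \varepsilon_k=h^\gamma\varepsilon_{k-1}\prod_{0\le i\le k-3}\varepsilon_i.$$
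We construct nested intervals $J_k$ of length $\varepsilon_k$, with $\operatorname{dist}(J_k,y_i)\ge c\,\varepsilon_i$ for $i<k$. For each $a\in J_k$ we construct a function with root $a$, whose parameters differ by $o(1)$ from the original ones. All these functions will share the old answers and the first $k$ new answers.

For $k=0$, centre $J_0$ at $\alpha$ and keep $\mu$ fixed. The numbers (16) are then $O(h)$.

Suppose that $J_{k-1}$ has been constructed. The node $y_{k-1}$ is then determined. Choose a subinterval of $J_{k-1}$ of comparable length at distance at least $c\,\varepsilon_{k-1}$ from $y_{k-1}$. By (14), $D_r'$ has constant sign there and varies by a bounded factor. On one of the outer thirds of this subinterval we therefore have
$$|q_r|\ge c\,\varepsilon_{k-1}.\tag{17}$$
Place $J_k$ in that third. Start from the function already attached to a point $a^*\in J_k$, and set $\mu(a)=\mu^*D_r(a^*)/D_r(a)$. Then
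$$\mu'=-\frac\mu{q_r},\qquad (\mu D_l)'=\frac{\mu D_l'\,(q_r-q_l)}{q_r}.\tag{18}$$

Let $E_i$ be the divided difference of $(z-a)\log|z-a|$ at $\xi_1,\dots,\xi_i$. Leibniz's rule gives $E_i=(\xi_i-a)D_i+D_{i-1}$ for $i\ge2$. By (14),
$$q_i-q_{i-1}=(-1)^iE_i\prod_{s<i}(\xi_s-a).$$
All the distances $|\xi_s-a|$ are less than one. Hence, for $l<i\le r$, Lemma 12 yields
$$|D_l'\,(q_i-q_{i-1})|\le|E_i|\le\frac{C\ell}{\prod_{s\le r-2}|\xi_s-a|}\le\frac{C\ell}{\prod_{0\le s\le k-3}\varepsilon_s}.$$
Sum over $i$ and use (17) and (18). Across $J_k$, the exponent $\mu$ and all the numbers (16) change by $O(h^\gamma\ell)=o(1)$. This completes the induction.

For one endpoint of $J_n$ the error is at least $\varepsilon_n/2$. By (13), $\varepsilon_n=h^{p_n+O(\gamma)}$, so Lemma 7 applies with $p=p_n$. □

## 4. Comparison of the Methods

Table 1 lists the proved orders. We report no machine experiments. The last row describes the usual treatment of an unknown multiplicity, in which a Kung–Traub method is applied to $f/f'$. It uses three evaluations at the first point and two at each later point.

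**Table 1.** Orders with $n$ evaluations. The first three rows are best possible in their settings.

| Setting | $n=3$ | $4$ | $5$ | $6$ | $7$ | Limit of $(\text{order})^{1/n}$ |
|---|---|---|---|---|---|---|
| Integer multiplicity, unrestricted rules | 4 | 8 | 16 | 32 | 64 | $2$ |
| All integer multiplicities, scale invariant | 3 | 6 | 12 | 24 | 48 | $2$ |
| Unknown real multiplicity, Hermitian | 2 | 4 | 7 | 12 | 21 | $1.7549$ |
| Kung–Traub methods applied to $f/f'$ | 2 | 2 | 4 | 4 | 8 | $1.4142$ |

The number $1.7549\ldots$ is the real root of $t^3=2t^2-t+1$. All results are local and assume exact arithmetic. In particular, the neighbourhood in which $m$ is identified correctly depends on $f$ and $m$.

## 5. Conclusion

We have extended the optimal fourth-order result of [1] to any number of evaluations and to roots of every multiplicity. For scalar methods without memory, the highest order is $2^{n-1}$ at each fixed integer multiplicity. It is $3\cdot2^{n-3}$ for scale-invariant methods that must handle all integer multiplicities, and $p_n$ for Hermitian methods when the multiplicity is an unknown real number. We have not determined whether non-Hermitian information can exceed $p_n$ in the last setting.
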